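# Optimal Sample Size for Identifying Large Time Delay Boolean Networks from Uniformly Random, Noisy Expression Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in network inference is how much data exact reconstruction requires. Chueh and Lu showed that $O(4^K(K+\alpha)\log n)$ error-free transitions with uniformly random inputs identify a time delay Boolean network with $n$ genes and indegree at most $K$, with probability $1-n^{-\alpha}$. We study the same sampling model when every recorded entry is misclassified independently with a known probability $0\le p<1/2$. Put $\theta=1-2p$ and $\lambda=\max\{4/(1+\theta^2),\,\theta^{-2}\}$. For all sufficiently large $n$, we prove that $\theta^{-2}\lambda^K(K+\alpha)\ln n$ transitions are sufficient and, in the worst case, necessary, up to absolute constants. We also find the exact leading constant for every fixed $p$ and $\alpha$, in the limit where first $n$ and then $K$ tends to infinity. Without errors, the threshold in this limit is $K2^K\log_2 n$. For $p>0$ the threshold can be attained without knowing $p$, with success probability tending to one.

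## Introduction

Expression experiments measure many genes in few samples, and the measurements contain errors. The number of samples that determines a regulatory network therefore matters as much as the algorithm that reconstructs it.

Boolean networks [1] are a simple setting for this question. Akutsu, Miyano and Kuhara [2] proved that $O(4^K(K+\alpha)\log n)$ random transitions identify a deterministic network of indegree at most $K$. Perkins and Hallett [3] refined such bounds and extended them to correlated time series. For error-free data and fixed $K$, the standard counting argument of learning theory [4] replaces $4^K$ by $2^K$.

Chueh and Lu [5] introduced time delay Boolean networks, in which a Boolean function may permit a response without forcing it. Their main theorem extends the bound of [2] to this model, and their lower bound is $\Omega(2^K+K\log n)$. The two coefficients of $\log n$ differ by a factor of order $4^K$. They also proposed an algorithm for misclassified data, but their theorems concern error-free data.

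Errors in the inputs have been studied in learning theory. Bshouty, Jackson and Tamon [6] related learnability to a noisy distance, described it by Fourier analysis, and showed that parities are hard. Arpe and Reischuk [7] learned functions of $K$ variables from a number of samples polynomial in $\log n$, $2^K$ and $(1-2p)^{-K}$. Schober et al. [8] applied such methods to regulatory networks. The general theory of support recovery [9,10] expresses sample sizes through conditional mutual informations of a specified observation model. These results do not determine the worst case over unknown regulatory rules.

This study determines that worst case for uniformly random inputs. Let

$$\theta=1-2p,\qquad \lambda=\max\Big\{\frac4{1+\theta^2},\frac1{\theta^2}\Big\},\qquad p^*=\frac{1-1/\sqrt3}{2}\approx0.211 .$$

The first term of the maximum is the larger one exactly when $p<p^*$. Define

$$m^*=\kappa K\lambda^K\ln n,\qquad 
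\kappa=\begin{cases}1/\ln2,&p=0,\\ 2/\theta^2,&0<p<p^*,\\ 8/(\theta^2\omega),&p^*\le p<1/2,\end{cases}$$

where $\omega$ is the infimum over integers $a\ge0$ of

$$\omega_a=\sum_{l\ge0}\Big(\frac\theta2\Big)^{2l}\Big(\frac{p^{2l+2}+(1-p)^{2l+2}}{2\theta^2}\Big)^a .$$

For $p\ge p^*$ we have $1\le\omega\le\omega_0\le12/11$. Thus $\kappa\theta^2\ge1$ in all cases.

We show that, for every $K$ and all large $n$, the optimal sample size is $\Theta(\theta^{-2}\lambda^K(K+\alpha)\ln n)$ with absolute constants. For fixed $p$ and $\alpha$, it is asymptotic to $m^*$ when first $n$ and then $K$ tends to infinity.

Several tools are borrowed. Penalized likelihood is classical [11]. Grouping false hypotheses by their overlap with the true inputs, and comparing them with a marginal law, follows [9,10]. The lower bounds use the standard arguments of Fano and Le Cam [12] and the usual strong converse argument. The new step is to find the least informative rules at every error rate (Propositions 2 and 5).

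### Time Delay Boolean Network

We code "on" by $+1$ and "off" by $-1$. Each target gene $v$ has a Boolean function $f$ of at most $K$ genes, where $1\le K\le n$, and one of three relationships.

- Similarity, $f\sim v$: the next state of $v$ equals $f$.
- Prerequisite, $f\prec v$: the next state is off if $f$ is off, and is a fair coin otherwise.
- Prerequisite for the dual, $f\prec\bar v$: the next state is on if $f$ is off, and is a fair coin otherwise.

All coins are independent. Fair coins are also used in the proof of Proposition 2 of [5] and in its simulation.

The *rule* of $v$ is the expected next state $w(x)$, given the current state $x$. The rules are exactly the functions $\{-1,1\}^n\to\{-1,0,1\}$ that take at most two values and depend on at most $K$ coordinates. These coordinates are the *inputs* of $w$, and form the set $S(w)$. Two descriptions with the same rule generate the same transitions. To *identify* the network is to find the rule of every gene.

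### Noisy Array

We draw $m$ independent uniform states and one successor of each. As in [5], every entry of every input and output is then reversed independently with probability $p<1/2$.

Let $E$ denote the average over uniform $x$. Write $h=\sum_C\hat h(C)\chi_C$, where $\chi_C(x)=\prod_{j\in C}x_j$. Define the noise operator $T_\theta h=\sum_C\theta^{|C|}\hat h(C)\chi_C$. It averages $h$ over independent reversals of probability $p$. The recorded input $X$ is uniform, and the recorded output $Y$ of a gene with rule $w$ has conditional mean

$$g_w(X)=\theta\,T_\theta w(X).$$

For any $g:\{-1,1\}^n\to[-1,1]$, let $P_g$ be the law of $m$ independent pairs $(X^t,Y^t)$ with uniform input and conditional mean $g$. Up to a constant factor, its likelihood is

$$L(g)=\prod_{t=1}^m\big(1+Y^tg(X^t)\big).$$

## Methods

### Identification Algorithm

Suppose that $p$ is known. Each target gene is treated separately, and ties are broken arbitrarily.

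**Algorithm A** returns the rule $w$ that maximizes $L(g_w)$.

**Algorithm B** returns the rule $w$ that maximizes $n^{-|S(w)|}L(g_w)$.

### Identification Algorithm with Unknown Error Rate

Put $g_{w,\vartheta}=\vartheta T_\vartheta w$.

**Algorithm C** first maximizes, for each gene, the score

$$n^{-(1+1/K)|S(w)|}L(g_{w,\vartheta})$$

over rules $w$ and $\vartheta\in\{1/m,\dots,(m-1)/m\}$. If no gene reaches the score $n^2$, it reports that all rules are zero. Otherwise it takes the maximizing value $\hat\theta$ of the first gene that does, and runs Algorithm B with $\hat\theta$ in place of $\theta$.

## Results and Discussion

### Theoretical Results

We begin by measuring how much of a rule survives misclassification. For a set $J$ of coordinates, let $E_Jh$ be the average of $h$ over those coordinates. Define

$$Q(h)=\sum_C\theta^{2|C|}\hat h(C)^2,\qquad Q_J(h)=Q(h-E_Jh),\qquad W(h)=Q(h)-(Eh)^2 .$$

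The form $Q$ is multiplicative on functions of disjoint sets of coordinates. In particular $Q(\mathbf 1_{x_A=z})=((1+\theta^2)/4)^{|A|}$. Parseval's identity gives $E(g_u-g_w)^2=\theta^2Q(u-w)$ and

$$E(g_u-r)^2\ge\theta^2Q_J(u)\quad\text{whenever $r$ does not depend on $x_J$.}\tag{1}$$

Let $h_+$ and $h_-$ be the two restrictions of $h$ obtained by fixing one coordinate. By the parallelogram law,

$$\begin{aligned}Q(h)&=\tfrac14Q(h_++h_-)+\tfrac{\theta^2}4Q(h_+-h_-)\\&=\tfrac{\theta^2}2\big[Q(h_+)+Q(h_-)\big]+\tfrac{1-\theta^2}4Q(h_++h_-).\end{aligned}\tag{2}$$

The same holds for $Q_J$ if the fixed coordinate is outside $J$. Subtracting $(Eh)^2$ from (2) gives

$$W(h)=\tfrac{\theta^2}2\big[W(h_+)+W(h_-)\big]+\tfrac{1-\theta^2}4W(h_++h_-)+\tfrac{\theta^2}4(Eh_+-Eh_-)^2.\tag{3}$$

The first statement below is an instance of Kitaoka's theorem on shortest vectors in tensor products of lattices [13]. We include a direct proof.

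**Proposition 1.** *A nonzero integer-valued function $h$ of $k$ coordinates has $Q(h)\ge\lambda^{-k}$. If $J$ contains an input of a rule $u$, then $Q_J(u)\ge\lambda^{-K}/4$. Distinct rules satisfy $Q(u-w)\ge\lambda^{-K}/4$.*

(Proof) The first statement is clear for $k=0$. For $k\ge1$, apply induction and (2). If both $h_\pm$ are nonzero, then $Q(h)\ge\theta^2\lambda^{1-k}$. If only one is nonzero, then $Q(h)\ge\frac{1+\theta^2}4\lambda^{1-k}$. Both bounds are at least $\lambda^{-k}$.

For an input $j\in J$ of $u$, it follows that $Q_J(u)\ge Q_{\{j\}}(u)=\frac{\theta^2}4Q(u_+-u_-)\ge\lambda^{-K}/4$.

If $S(u)=S(w)$, the first statement applies to $u-w$. Otherwise we may assume that some $j$ lies in $S(u)\setminus S(w)$, and then $Q(u-w)\ge Q_{\{j\}}(u)$. ∎

The leading constant requires finer information.

**Proposition 2.** *Let $h$ be an integer-valued function of $k$ coordinates, let $J$ consist of $\ell$ of them, and suppose $h\ne E_Jh$.*

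*(a) If $p<p^*$, then $Q_J(h)\ge c_\ell\lambda^{-k}$, where $c_\ell$ depends only on $\ell$ and $p$, and $\liminf_{\ell\to\infty}c_\ell\ge1$.*

*(b) If $p\ge p^*$ and $Q_J(h)<\frac38\lambda^{-k}$, then*

$$h-E_Jh=\pm\tfrac12\,\mathbf 1_{x_A=z}\,\chi_B\tag{4}$$

*for some partition $A,B$ of the $k$ coordinates with $J\subseteq B$, and some assignment $z$. The set $A$ may be empty.*

(Proof) (a) Let $c_\ell$ be the infimum of $\lambda^\ell W(h)$ over nonconstant integer-valued functions of $\ell$ coordinates. Then $c_1=\lambda\theta^2/4$.

Let $\ell\ge2$. If some coordinate splits $h$ into two nonconstant halves, (3) gives $\lambda^\ell W(h)\ge\lambda\theta^2c_{\ell-1}$. Otherwise $h$ is constant on a half-cube in every direction. These half-cubes meet pairwise and cover all points but one. Hence $h$ is a constant plus a nonzero integer multiple of a point indicator, and $W(h)\ge\lambda^{-\ell}-4^{-\ell}$. Therefore

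$$c_\ell\ge\min\{\lambda\theta^2c_{\ell-1},\ 1-(\lambda/4)^\ell\}.$$

Since $\lambda\theta^2>1$ and $\lambda<4$, we obtain $\liminf c_\ell\ge1$. This settles $k=\ell$.

For $k>\ell$, split on a coordinate outside $J$. Either both halves depend on $x_J$, or exactly one does and so does their sum. Apply (2) to $Q_J$ and use induction as in Proposition 1.

(b) Here $\lambda=\theta^{-2}\ge3$, so

$$N(h):=\sum_{C\cap J\ne\emptyset}3^{k-|C|}\hat h(C)^2\le\lambda^kQ_J(h)<\tfrac38 .$$

We prove by induction that $N(h)<3/8$ implies (4). Note that $N$ is $3^kQ_J$ evaluated at $\theta^2=1/3$, and that (4) gives $N(h)=1/4$. The induction hypothesis therefore also gives $N\ge1/4$ for every integer-valued function that depends on $x_J$.

First take $k=\ell$. For $\ell=1$ we have $N(h)=(h_+-h_-)^2/4$, and (4) follows. For $\ell\ge2$, (3) becomes

$$N(h)=\tfrac12\big[N(h_+)+N(h_-)+N(h_++h_-)\big]+\tfrac14\,3^{\ell-1}(Eh_+-Eh_-)^2 .$$

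If all three of $h_+$, $h_-$, $h_++h_-$ were nonconstant, the first term would be at least $3/8$. If two were constant, then $h_\pm$ would be distinct integers and the last term would be at least $3/4$. So exactly one is constant.

The other two have equal values of $N$, less than $3/8$. By induction each equals $\pm\frac12$ times the parity of the remaining coordinates, plus a constant in $\frac12+\mathbb Z$. The first term is then $1/4$, so the last term is less than $1/8$. This forces $|Eh_+-Eh_-|<1/2$. Both means lie in $\frac12\mathbb Z$, so they are equal and are not integers. The constant function is therefore $h_++h_-$, and $h-Eh=\pm\frac12\chi_J$.

For $k>\ell$, split on a coordinate outside $J$. By (2), the displayed formula holds without its last term. Again exactly one of $h_+$, $h_-$, $h_++h_-$ is independent of $x_J$, and the other two satisfy (4). The new coordinate joins $A$ in the first two cases and $B$ in the third. ∎

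Put $b=2$ if $p=0$, and $b=\max\{4,\theta^{-2}\}$ otherwise. Put $t_0=(K+2)b^K$.

**Proposition 3.** *For every rule $u$ and every $t\ge t_0$,*

$$\sum_{\text{rules }w\ne u}e^{-tQ(u-w)}\le2n^K\exp\{-(t-t_0)\lambda^{-K}/4\}.$$

(Proof) Let $Z_k(t)=\sum_he^{-tQ(h)}$, summed over all integer-valued functions of $k$ coordinates. We use the standard fact that translating a lattice cannot increase its Gaussian sum. It follows from Poisson summation, because the Fourier transform of a Gaussian is positive.

With $h'=h_++h_-$, (2) reads $Q(h)=\frac14Q(h')+\theta^2Q(h_+-h'/2)$. Summing over $h_+$ and then $h'$ gives $Z_k(t)\le Z_{k-1}(t/4)Z_{k-1}(t\theta^2)$. For $p=0$ we have $Z_k(t)=Z_{k-1}(t/2)^2$ directly. In both cases $Z_k(t)\le Z_{k-1}(t/b)^2$, so

$$Z_K(t_0)\le\Big(\sum_{l\in\mathbb Z}e^{-(K+2)l^2}\Big)^{2^K}\le\exp(3\cdot2^Ke^{-K-2})<2 .$$

Fix a set of $K$ coordinates, with complement $J$. Every rule $w$ with inputs in that set has $Q(u-w)\ge Q(E_Ju-w)$. The sum of $e^{-t_0Q(u-w)}$ over these rules is thus at most 2. Sum over the at most $n^K$ sets, and bound the remaining factor $e^{-(t-t_0)Q(u-w)}$ by Proposition 1. ∎

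We now pass from $Q$ to error probabilities. For numbers $g,r\in[-1,1]$ and $0<s\le1/2$, put

$$\phi_s(g,r)=1-\sum_{y=\pm1}\Big(\frac{1+yg}2\Big)^{1-s}\Big(\frac{1+yr}2\Big)^{s},\qquad d(g,r)=\sum_{y=\pm1}\frac{1+yg}2\ln\frac{1+yg}{1+yr}.$$

The divergence $d$ and its first derivative in $g$ vanish at $g=r$, and its second derivative in $g$ is $1/(1-g^2)$. In particular $d\ge(g-r)^2/2$. Also $d\ge\phi_s/s$, because $1-x^s\le-s\ln x$.

For functions $g,r$, let $H_s(g,r)=1-E\phi_s(g,r)\le\exp\{-E\phi_s(g,r)\}$. Markov's inequality gives, for $t>0$,

$$\begin{aligned}P_g\{L(r)\ge tL(g)\}&\le\min\{t^{-1},\ t^{-s}H_s(g,r)^m\},\\ P_r\{L(g)\ge tL(r)\}&\le t^{s-1}H_s(g,r)^m .\end{aligned}\tag{5}$$

The next bound is a local form of Pinsker's inequality for Rényi divergence (compare [14]).

**Proposition 4.** *If $\sigma>0$ and $1-t^2\le\sigma^2$ for all $t$ between $g$ and $r$, then*

$$\phi_s(g,r)\ge s(1-s)^2\frac{(g-r)^2}{2\sigma^2}.$$

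(Proof) By continuity we may assume $|g|,|r|<1$. Normalize the two summands in $\phi_s$ to a distribution on $\{-1,1\}$. Its mean $\gamma$ lies between $g$ and $r$, and

$$-\ln(1-\phi_s)=(1-s)d(\gamma,g)+s\,d(\gamma,r)\ge\frac{(1-s)(\gamma-g)^2+s(\gamma-r)^2}{2\sigma^2}\ge\zeta,$$

where $\zeta=s(1-s)(g-r)^2/(2\sigma^2)$.

If $0$ lies between $g$ and $r$, then $\sigma\ge1$. Otherwise the endpoint $t$ nearer to $0$ gives $(g-r)^2\le(1-|t|)^2\le\sigma^2$. In both cases $\zeta\le2s$. Hence $\phi_s\ge1-e^{-\zeta}\ge\zeta(1-\zeta/2)\ge(1-s)\zeta$. ∎

Taking $\sigma=1$ and $s=1/2$ yields

$$H_{1/2}(g_u,g_w)\le\exp\{-\theta^2Q(u-w)/16\}.\tag{6}$$

If $|A|=a$, then $\tau=T_\theta\mathbf 1_{x_A=z}$ is a product of $a$ independent factors, each equal to $p$ or $1-p$ with probability $1/2$. Expanding a geometric series gives

$$\omega_a=\theta^{-2a}\,E\,\frac{\tau^2}{1-\theta^2\tau^2/4}.\tag{7}$$

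**Proposition 5.** *Fix $p$ and $0<\eta<1$. There are $s\in(0,1/2]$ and $\ell$, independent of $K$ and $n$, with the following property. If $u$ is a rule and $r:\{-1,1\}^n\to[-1,1]$ is independent of a set $J$ of $\ell$ inputs of $u$, then*

$$E\phi_s(g_u,r)\ge\frac{(1-\eta)s}{\kappa\lambda^K}.$$

(Proof) In each case we choose first $s$ small and then $\ell$ large. A *fibre* is a subcube obtained by fixing all coordinates outside $J$. The function $r$ is constant on each fibre.

*Case $p=0$.* The fibres on which $u$ is nonconstant have total probability at least $2^{\ell-K}$. On such a fibre, $u$ takes one value $\xi$ at least $2^{\ell-1}$ times and another value $\xi'$ at least once. Thus

$$E\phi_s(u,r)\ge2^{-K}\min_{\xi\ne\xi'}\ \min_{|\rho|\le1}\big[\phi_s(\xi',\rho)+2^{\ell-1}\phi_s(\xi,\rho)\big].$$

As $\ell\to\infty$, Proposition 4 forces the minimizing $\rho$ to tend to $\xi$. The inner minimum therefore tends to $\phi_s(\xi',\xi)$. This is one of $1-2^{-s}$, $1-2^{s-1}$ and $1$. The least of these is $1-2^{-s}$, which is asymptotic to $s\ln2$ as $s\to0$.

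*Case $0<p<p^*$.* Propositions 4 and 2(a), with (1), give $E\phi_s\ge s(1-s)^2c_\ell\theta^2\lambda^{-K}/2$, which suffices.

*Case $p\ge p^*$.* Regard $u$ as a function of exactly $K$ coordinates. If $Q_J(u)\ge\frac38\lambda^{-K}$, then (1) and Proposition 4 suffice, because $1/\kappa=\theta^2\omega/8\le3\theta^2/16$.

Otherwise $u$ satisfies (4), so its two values differ by one. Changing the signs of $u$ and $r$ if necessary, we may take these values to be $0$ and $1$. Then $E_Ju\ge\frac12\mathbf 1_{x_A=z}$. With $a=|A|$ and $\bar g=\theta T_\theta E_Ju$, we obtain

$$g_u=\bar g\pm\delta\chi_B,\qquad \tfrac12\theta\tau\le\bar g\le\theta,\qquad\delta=\tfrac12\theta^{K-a+1}\tau\le\theta^\ell .$$

On a fibre, $\bar g$ and $\delta$ are constant, $1-\bar g^2\ge2/3$, and $(g_u-r)^2$ has mean $\delta^2+(\bar g-r)^2$.

If $|\bar g-r|\ge\delta$, this mean is at least $2\delta^2$, and we apply Proposition 4 with $\sigma=1$. If $|\bar g-r|<\delta$, every $t$ between $g_u$ and $r$ has $1-t^2\le1-\bar g^2+2\delta$, and we apply it with $\sigma^2=(1-\bar g^2)(1+3\theta^\ell)$. In both cases the mean of $\phi_s$ on the fibre is at least

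$$\frac{s(1-s)^2}{1+3\theta^\ell}\cdot\frac{\delta^2}{2(1-\theta^2\tau^2/4)}.$$

By (7), the second factor has expectation $\theta^{2K+2}\omega_a/8\ge1/(\kappa\lambda^K)$. ∎

These propositions lead to the main theorem.

**Theorem 1.** *Let $0\le p<1/2$ and $\alpha>0$. The following statements hold uniformly over time delay Boolean networks with $n\ge2$ genes and indegree at most $K$, sampled as above.*

*(a) Algorithm A identifies the network with probability at least $1-n^{-\alpha}$ if*

$$m\ge64\,\theta^{-2}\lambda^K(K+2+\alpha)\ln n+16\,\theta^{-2}(K+2)b^K .$$

*For every $\varepsilon>0$ there is $K_0=K_0(p,\alpha,\varepsilon)$ such that, for each fixed $K\ge K_0$:*

*(b) If $n$ is sufficiently large and $m\ge(1+\varepsilon)m^*$, Algorithm B identifies the network with probability at least $1-n^{-\alpha}$.*

*(c) If $p>0$ and $m=\lceil(1+\varepsilon)m^*\rceil$, Algorithm C, which is not given $p$, identifies the network with probability tending to one as $n\to\infty$.*

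(Proof) (a) Consider a gene with rule $u$. By (5) and (6), its error probability is at most $\sum_{w\ne u}e^{-tQ(u-w)}$ with $t=m\theta^2/16$. Proposition 3 bounds this by $2n^{-2-\alpha}\le n^{-1-\alpha}$. Sum over the genes.

(b) Choose $\eta>0$ with $(1-\eta)(1+\varepsilon)\ge1+\eta$, and take $s,\ell$ from Proposition 5. Whenever $r$ is independent of $\ell$ inputs of a rule $w$,

$$H_s(g_w,r)^m\le n^{-(1+\eta)sK}.\tag{8}$$

Put $\beta=\ell+\alpha+2$. Implied constants below do not depend on $n$ or on the network.

Fix a gene with rule $u$, and write $S=S(u)$. For a rule $w\ne u$, let

$$U=S\cap S(w),\qquad i=|S\setminus U|,\qquad j=|S(w)\setminus U| .$$

There are $O(1)$ pairs $(U,j)$, and $O(n^j)$ rules for each pair. Say that $w$ *competes* if $n^{-j}L(g_w)\ge n^{-i-1}L(g_u)$. If no rule competes, then $u$ wins in Algorithm B by a factor greater than $n$. We bound the probability that some rule with a given pair $(U,j)$ competes.

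*Case $i,j<\ell$.* Proposition 1, (6) and $\kappa\theta^2\ge1$ give $H_{1/2}(g_u,g_w)^m\le n^{-K/64}$. By (5), the probability is

$$O(n^{j+(i+1-j)/2-K/64})=O(n^{\ell-K/64}).$$

*Case $j<\ell\le i$.* The function $g_w$ is independent of $\ell$ inputs of $u$. By (5) and (8), the probability is

$$O(n^{j+s(i+1-j)-(1+\eta)sK})=O(n^{\ell-\eta sK}).$$

*Case $j\ge\ell$.* Put $r_U=E_{S\setminus U}\,g_u$. If $w$ competes, then

$$L(r_U)\ge n^{\beta-i-1}L(g_u)\qquad\text{or}\qquad L(g_w)\ge n^{j-\beta}L(r_U).$$

The first event does not involve $w$. By (5), its probability is at most $n^{i+1-\beta}\le n^{-\alpha-2}$ if $i<\ell$. By (5) and (8), it is at most $n^{-\eta sK}$ if $i\ge\ell$.

The second event depends only on the pairs $(X_{S(w)},Y)$. These have the same law under $P_{g_u}$ and $P_{r_U}$, because the conditional mean of $Y$ given $X_{S(w)}$ is $r_U$ under both. Moreover $r_U$ is independent of $\ell$ inputs of $w$. By (5) and (8), the probability that the second event occurs for some $w$ is

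$$O(n^{j+(1-s)(\beta-j)-(1+\eta)sK})=O(n^{\beta-\eta sK}).$$

Since $s,\ell,\beta$ do not depend on $K$, all these bounds are $O(n^{-\alpha-2})$ for large $K$. Summing over the genes proves (b).

(c) We have $1+yg_{w,\vartheta}\ge1-\vartheta$, and the derivative of $g_{w,\vartheta}$ in $\vartheta$ is bounded in terms of $K$. Hence, for all data, all rules and all $0\le\vartheta\le(1+\theta)/2$,

$$|\ln L(g_{w,\vartheta})-\ln L(g_w)|=O(m|\vartheta-\theta|).\tag{9}$$

In (b) the true rules win by a factor $n$, and now $m=O(\ln n)$. It is therefore enough to show that the all-zero network is recognized, and that $\hat\theta\to\theta$ in probability for every other network. All limits below are uniform, since there are finitely many rules up to relabeling.

For a gene with rule zero, each $L(g_{w,\vartheta})$ has mean one. Since $\sum_wn^{-|S(w)|}=O(1)$, this gene reaches the score $n^2$ with probability $O(m/n^2)$. With probability tending to one, no such gene does.

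Now consider the first gene with a nonzero rule $u$. If $r$ is independent of $i\ge1$ inputs of $u$, then for large $K$

$$m\,Ed(g_u,r)\ge(i+4)\ln n .$$

Indeed, for $i\ge\ell$ the left side is at least $(1+\eta)K\ln n$, by Proposition 5 and $d\ge\phi_s/s$. For $i<\ell$ it is at least $(K/8)\ln n$, by (1) and Proposition 1. The inequality also holds with $i=0$ and $r=0$ when $u\equiv\pm1$, since then $d\ge\theta^2/2$.

Let $\theta_0$ be the grid point nearest to $\theta$. By (9) and the law of large numbers, with probability tending to one,

$$L(g_{u,\theta_0})\ge n^{|S|+3},\qquad L(g_{u,\theta_0})\ge n^{|S\setminus U|+3}L(r_U)\quad\text{for all }U\subsetneq S .$$

The first inequality shows that this gene reaches the score $n^2$.

Next use the change of law from (b) and the bound $t^{-1}$ in (5). Except with probability $O(mn^{-1/(2K)})$, all rules $w$ and grid points $\vartheta$ satisfy $L(g_{w,\vartheta})\le n^{j+1/(2K)}L(r_U)$. The ratio of the score of $(w,\vartheta)$ to that of $(u,\theta_0)$ is then at most

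$$n^{\,i+(i-j)/K+1/(2K)}\,L(r_U)/L(g_{u,\theta_0}).$$

This is below one if $i\ge1$. If $i=0$ and $j\ge1$, then $r_U=g_u$ and the ratio is $O(n^{-1/(2K)})$. So the maximizer $(\hat w,\hat\theta)$ has $S(\hat w)=S$.

Among the finitely many rules with inputs $S$, and the grid points, the maximizer minimizes the divergence from the empirical law of $(X_S,Y)$. This divergence tends to zero at $(u,\theta_0)$. Pinsker's inequality then gives $g_{\hat w,\hat\theta}\to g_u$ in probability.

By compactness, it remains to check that $\vartheta T_\vartheta w=\theta T_\theta u$ with $0\le\vartheta\le1$ forces $\vartheta=\theta$. If $\vartheta<\theta$, then $u=\rho T_\rho w$ with $\rho=\vartheta/\theta<1$. This gives $|u|<1$ everywhere, so $u=0$. If $\vartheta>\theta$, the same argument gives $w=0$ and again $u=0$. Both contradict the choice of $u$. ∎

The following lower bounds apply to every procedure, including one that knows $p$.

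**Theorem 2.** *Let $0\le p<1/2$, and let the data be sampled as above.*

*(a) Suppose $n\ge K^2$ and $n^\alpha\ge16$. A procedure that identifies every network of indegree at most $K$ with probability at least $1-n^{-\alpha}$ needs*

$$m\ge\tfrac1{15}\,\theta^{-2}\lambda^K(K+\alpha)\ln n .$$

*(b) Fix $0<\varepsilon<1$, and fix $K$ sufficiently large in terms of $p$ and $\varepsilon$. If $m\le(1-\varepsilon)m^*$, the worst-case success probability of every procedure tends to zero as $n\to\infty$.*

(Proof) Let the next state of every gene except the first be constantly off. The recorded outputs of these genes are independent of the remaining data and carry no information.

(a) For each set $S$ of $K$ genes, define a rule $w_S$. If $p<p^*$, let it be $-1$ when all genes in $S$ are off, and $0$ otherwise. This says that the OR of $S$ is a prerequisite. If $p\ge p^*$, let $w_S=\chi_S$. In both cases $g=g_{w_S}$ has $Eg^2=\Delta$, where $\Delta=\theta^2\lambda^{-K}\le1/2$.

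The function $-w_S$ is also a rule, and $H_{1/2}(g,-g)=E\sqrt{1-g^2}\ge1-\Delta\ge e^{-2\Delta}$. By Le Cam's inequality, the two error probabilities of a test between these rules sum to at least $\frac12H_{1/2}(g,-g)^{2m}$. Thus $4n^{-\alpha}\ge e^{-4m\Delta}$. Since $n^\alpha\ge16$, this gives

$$\alpha\ln n\le8m\Delta,\qquad\ln2\le2m\Delta .$$

Now choose $S$ uniformly. Since $d(g,0)\le g^2$, the mutual information between $S$ and the data is at most $m\Delta$. Fano's inequality gives

$$\tfrac{15}{16}\ln\binom nK\le m\Delta+\ln2\le3m\Delta .$$

As $\ln\binom nK\ge K\ln(n/K)\ge\frac K2\ln n$, we obtain $K\ln n\le6.4\,m\Delta$. Adding the bound on $\alpha\ln n$ proves (a).

(b) We choose a family $\mathcal F$ of $\binom{n-a}{K-a}$ rules, with $a$ independent of $K$, and a reference function $r$. The divergence $D=Ed(g_w,r)$ will be the same for all $w\in\mathcal F$.

If $p<p^*$, take $a=0$, $r=0$ and the rules $w_S$. For $p=0$ we have $D=2^{-K}\ln2$. For $p>0$ we have $|g_w|\le(1-p)^K$, so $D=(1+o(1))\theta^2\lambda^{-K}/2$ as $K\to\infty$.

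If $p\ge p^*$, choose $a$ with $\omega_a<(1+\varepsilon)\omega$. Fix a set $A$ of $a$ genes and an assignment $z$. Take $r=\theta\tau/2$ and the rules $\mathbf 1_{x_A=z}(1+\chi_B)/2$, where $B$ ranges over the sets of $K-a$ other genes. Then $g_w-r=\frac12\theta^{K-a+1}\tau\chi_B$. Taylor's theorem and (7) give $D=(1+o(1))\theta^{2K+2}\omega_a/8$ as $K\to\infty$.

In every case $D\le(1+\varepsilon)/(\kappa\lambda^K)$ for large $K$. Extra samples can be ignored, so we may take $m=\lfloor(1-\varepsilon)m^*\rfloor$. For large $K$,

$$mD\le(1-\varepsilon^2)K\ln n\le(K-a-2)\ln n .$$

Put $t=n^{K-a-1}$. Every estimate $\hat w$ satisfies

$$P_{g_w}\{\hat w=w\}\le P_{g_w}\{L(g_w)>tL(r)\}+t\,P_r\{\hat w=w\}.$$

The log-likelihood ratio is a sum of $m=\Theta(\ln n)$ independent terms of mean $D$, whose common law does not depend on $n$ or $w$. So the first term tends to zero by the law of large numbers. The second term has average at most $t/|\mathcal F|=O(1/n)$ over $\mathcal F$. ∎

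### Comparison and Numerical Example

Assume $n\ge K^2$ and $n^\alpha\ge16$. If $p=0$ or $p\ge1/4$, then $b=\lambda$, and Theorems 1(a) and 2(a) agree up to an absolute constant. For $0<p<1/4$ they agree once $\ln n\ge(4/\lambda)^K$ also holds.

For error-free data, the optimal order is therefore $2^K(K+\alpha)\log n$. This is smaller than the bound of [5] by a factor of order $2^K$.

The error-free coefficient improves for small $K$ as well. Distinct rules differ on at least a fraction $2^{-K}$ of the states. This is clear if they have the same inputs, and otherwise follows by flipping an input that only one of them has. At such states $\phi_{1/2}\ge1-2^{-1/2}$. There are at most $3^{2^K}n^K$ rules, so by (5) Algorithm A needs at most

$$(2+\sqrt2)\,2^K\big[(K+1+\alpha)\ln n+2^K\ln3\big]$$

samples, rounded up. For $K=2$ and $\alpha=1$, the coefficient of $\ln n$ is below 55. The proof in [5] gives 160.

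Theorem 1(a) also shows that the order $4^K(K+\alpha)\log n$, obtained in [5] without errors, suffices at every error rate $p\le1/4$. By Theorem 2(a) it fails for every $p>1/4$, where $\lambda>4$.

Table 1 lists some values of the constants. At $p=p^*$ we have $\omega_a\to1$ as $a\to\infty$, so $\kappa$ jumps from its left limit 6 to 24. For $p\ge1/4$ we have $\omega_a\ge5/4>\omega_0$ for all $a\ge1$, so $\kappa=2(4-\theta^2)/\theta^2$.

**Table 1.** Constants in the threshold $m^*=\kappa K\lambda^K\ln n$.

| $p$ | 0 | 0.05 | 0.10 | 0.20 | $p^*$ | 0.25 | 0.30 |
|---|---|---|---|---|---|---|---|
| $\lambda$ | 2 | 2.210 | 2.439 | 2.941 | 3 | 4 | 6.25 |
| $\kappa$ | 1.443 | 2.469 | 3.125 | 5.556 | 24 | 30 | 48 |

### Conclusions

For large networks, we have determined up to absolute constants how many uniformly random transitions identify a time delay Boolean network, at every error rate below $1/2$. We have also found the leading constant when first $n$ and then $K$ tends to infinity. Below $p^*$ the threshold is set by an OR prerequisite, which constrains its target only rarely. From $p^*$ on it is set by prerequisites built from a parity, whose effect is blurred by errors in the inputs.

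For fixed $K$, Algorithms A and B use $O(mn^{K+1})$ arithmetic operations. With logarithmically many samples, this is the order stated for the algorithm of [5]. Algorithm C costs an additional factor $m$.

The results assume independent uniform inputs and fair coins in the prerequisite relationships. They do not give the exact constant for a specified small $K$. When $p$ is unknown, we prove that the success probability tends to one, but not the rate $n^{-\alpha}$.

## References

1. Kauffman SA (1969) Metabolic stability and epigenesis in randomly constructed genetic nets. Journal of Theoretical Biology 22: 437–467.
2. Akutsu T, Miyano S, Kuhara S (1999) Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. Pacific Symposium on Biocomputing: 17–28.
3. Perkins TJ, Hallett MT (2010) A trade-off between sample complexity and computational complexity in learning Boolean networks from time-series data. IEEE/ACM Transactions on Computational Biology and Bioinformatics 7: 118–125.
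4. Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1987) Occam's razor. Information Processing Letters 24: 377–380.
5. Chueh T-H, Lu HH-S (2012) Inference of biological pathway from gene expression profiles by time delay Boolean networks. PLoS ONE 7: e42095.
6. Bshouty NH, Jackson JC, Tamon C (2003) Uniform-distribution attribute noise learnability. Information and Computation 187: 277–290.
7. Arpe J, Reischuk R (2006) Learning juntas in the presence of noise. Theory and Applications of Models of Computation, Lecture Notes in Computer Science 3959.
8. Schober S, Kracht D, Heckel R, Bossert M (2011) Detecting controlling nodes of Boolean regulatory networks. EURASIP Journal on Bioinformatics and Systems Biology 2011: 6.
9. Aksoylar C, Atia G, Saligrama V (2013) Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. arXiv:1304.0682.
10. Scarlett J, Cevher V (2015) Limits on support recovery with probabilistic models: an information-theoretic framework. arXiv:1501.07440.
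11. Barron AR, Cover TM (1991) Minimum complexity density estimation. IEEE Transactions on Information Theory 37: 1034–1054.
12. Tsybakov AB (2009) Introduction to Nonparametric Estimation, Chapter 2. New York: Springer.
13. Kitaoka Y (1993) Arithmetic of Quadratic Forms, Chapter 7. Cambridge: Cambridge University Press.
14. van Erven T, Harremoës P (2014) Rényi divergence and Kullback–Leibler divergence. IEEE Transactions on Information Theory 60: 3797–3820.
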